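\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ue}{\mathbf{e}}
\newcommand{\up}{{\uparrow}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{Multilevel Iteration for Labeling with Arbitrarily Many Labels\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic image labeling leads to a nonnegative quadratic program with a graph Laplacian in the objective and a simplex constraint at every vertex. We give a randomized iteration that solves this program to high accuracy in time nearly linear in the number of terms of the objective. The result holds on every connected graph with polynomially related weights, for any number of labels, and with an arbitrary list of permitted labels at each vertex. With $m$ edges and $K$ labels the cost is at most $\tO(mK)$ per bit of accuracy. The main tool is a multilevel prolongation that changes labels by order-preserving maps and can be updated in polylogarithmic time. The same iteration gives a nearly linear time approximation scheme for the linear programming relaxations of Potts labeling and multiway cut.
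\end{abstract}

\section{Introduction}

Many computations ask for a probability vector at each vertex of a graph, varying little across edges. Examples are image segmentation~\cite{ridata08,xich14}, phase field models with several phases~\cite{kokr06}, and graph partitioning~\cite{ckr00}. Let $(V,E)$ be a connected graph with $n\ge2$ vertices, $m$ edges and weights $w_e>0$. Let $\cC=\{1,\dots,K\}$ be the set of labels. Each vertex $u$ has a nonempty list $\cC_u\subseteq\cC$, and every label is in some list. A seed is a vertex whose list has one element. The feasible set is
\[
\cX=\Big\{x\in\mR^{V\times K}:\ x\ge0,\quad \sum_k x_{uk}=1,\quad x_{uk}=0\text{ for }k\notin\cC_u\Big\}.
\]
The quadratic labeling problem is
\begin{equation}
\min_{x\in\cX}F_2(x),\qquad
F_2(x)=\frac12\sum_{uv\in E}w_{uv}\|x_u-x_v\|_2^2+\sum_{u,k}\Big(\frac12q_{uk}x_{uk}^2+b_{uk}x_{uk}\Big),\label{eq:quad}
\end{equation}
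where $q\ge0$ and $b$ is arbitrary. Its piecewise linear counterpart is the Potts relaxation~\cite{ckr00,klta02},
\begin{equation}
\min_{x\in\cX}F_1(x),\qquad
F_1(x)=\sum_{uv\in E}w_{uv}\|x_u-x_v\|_1+\sum_{u,k}b_{uk}x_{uk},\label{eq:potts}
\end{equation}
where $b\ge0$. In both problems the number of terms is
\[
N=\sum_{u\in V}|\cC_u|+\sum_{uv\in E}|\cC_u\cup\cC_v|\ \le\ (n+m)K.
\]
If the lists have bounded length, then $N=O(m)$, although $K$ may be of order $n$.

For the nonnegative quadratic program $\min_{x\ge0}\frac12x^TQx-h^Tx$, Xiao and Chen~\cite{xich14}, following~\cite{brch11,damu86,shlisale07}, proposed the multiplicative iteration
\[
x_i\leftarrow x_i\,\frac{2(Q^-x)_i+h_i^++\delta}{(|Q|x)_i+h_i^-+\delta}.
\]
They proved monotonicity with a diagonal auxiliary function. They then added an update for the multipliers of the sum constraints and applied the method to~\eqref{eq:quad} with $q=0$. One sweep costs $O(N)$. No bound on the number of sweeps is given, and a sweep carries information across only one edge. Their work leads to the question of whether~\eqref{eq:quad} can be solved at the cost of polylogarithmically many sweeps.

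With one unknown per vertex, such results are known. Chen, Peng and Wang~\cite{cpw21} minimize a Laplacian quadratic over $x\ge0$ in time $O(m\log^8n\log(1/\eps))$. The case $K=2$ of~\eqref{eq:quad} is dual to a convex single-commodity flow problem. Such problems are solvable in almost linear time~\cite{cklpps22}, and a nearly linear time algorithm for minimum-cost flow has recently been announced~\cite{flow26}. For more labels there are multigrid methods on regular meshes~\cite{kokr06} and majorization methods on general graphs~\cite{thb19}. For fixed $K$, path following with the linear solver of~\cite{klpss16} costs about $m\sqrt n$. When $q=0$, one can also pass to the partial sums $x_{u1}+\dots+x_{uk}$. The Hessian is then within a factor $O(K^2)$ of a Laplacian, so an accelerated proximal method needs about $K$ flow problems of size $mK$. This route costs about $mK^2$. For~\eqref{eq:potts} with $K=2$, nearly linear time approximation follows from algorithms for undirected maximum flow~\cite{peng16,sherman13}.

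In this paper we prove the following bounds, for polynomially bounded weights.
\begin{itemize}
\item Problem~\eqref{eq:quad} is solved to additive error $\eps$ in time $\tO(N)\log(\Gamma/\eps)$, where $\Gamma$ bounds the initial error (Theorem~\ref{thm:quad}).
\item Problem~\eqref{eq:potts} is solved to within a factor $1+\eps$ in time $N\eps^{-2}\log^{O(1)}(N/\eps)$ (Theorem~\ref{thm:potts}).
\end{itemize}
Here $\tO$ hides a fixed power of $\log N$, and there is no other dependence on $K$. To our knowledge neither bound was known. The absence of a factor polynomial in $K$ depends on the structure of the simplex. With one more linear equation at each vertex, the first bound would already solve dense linear programs in nearly linear time (Section~\ref{sec:quad}).

Several ingredients are borrowed. Many short steps in a local $\ell_1$ norm, with gradients updated lazily, come from~\cite{cklpps22}. Steps along cuts appear in~\cite{hjpw23}, and the cuts are taken from a tree approximation of the graph in~\cite{bcklpms24,flow26}. Exchanges of two labels are used in~\cite{bvz01,kokr06}. Stable multilevel decompositions are standard in subspace correction~\cite{xu92}, and our random updating of stale values is in the spirit of~\cite{koyo14}. The new ingredient is the prolongation of Definition~\ref{def:prol}, with its analysis in Lemmas~\ref{lem:sample}, \ref{lem:stable} and~\ref{lem:cost}. It lets us search all $K^2$ exchanges on all levels, and carry one out, in polylogarithmic time.

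Section~\ref{sec:alg} defines the iteration, describes its fixed points, and proves monotone convergence. Section~\ref{sec:app} applies it to~\eqref{eq:quad} and~\eqref{eq:potts}. Section~\ref{sec:sum} is a summary.

\section{Multilevel Iteration and Its Convergence Analysis}\label{sec:alg}

We count operations on real numbers, including square roots and uniform random draws. ``With high probability'' means with probability at least $1-N^{-c}$ for a fixed $c>0$. Note that $n,m,K\le N$.

A point $x\in\cX$ is \emph{interior} if $x_{uk}>0$ whenever $k\in\cC_u$. A direction $\Delta\in\mR^{V\times K}$ is \emph{admissible} if every row $\Delta_u$ has sum zero and is supported on $\cC_u$. Orient the edges arbitrarily. There are $N$ \emph{terms} $i$, each with a linear form $z_i$:
\[
z_{uk}(x)=x_{uk}\quad(k\in\cC_u),\qquad
z_{ek}(x)=x_{uk}-x_{vk}\quad(e=uv,\ k\in\cC_u\cup\cC_v).
\]
In this section we decrease a function of the form
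\begin{equation}
\Phi(x)=\sum_i\phi_i(z_i(x))\label{eq:Phi}
\end{equation}
over the interior points. We are given numbers $t>0$, $\kappa\ge1$ and edge capacities $\ell_e>0$, and we assume that the $\phi_i$ are twice continuously differentiable with
\begin{equation}
\phi_{uk}(z)=t\Big(\frac12q_{uk}z^2+b_{uk}z\Big)-\ln z,\qquad
0\le\phi_{ek}''\le\kappa\ell_e^2\ \text{ on }\mR.\label{eq:terms}
\end{equation}
We also assume $\max_e\ell_e/\min_e\ell_e\le N^{O(1)}$.

\subsection{Multilevel Iteration}

The iteration keeps a \emph{reference value} $\bar z_i$ for every term. To \emph{refresh} the term $i$ is to set $\bar z_i=z_i(x)$. The reference values define weights and a norm on admissible directions,
\[
\ell_{ek}=\ell_e,\qquad \ell_{uk}=\sqrt{tq_{uk}}+\frac1{\bar z_{uk}},\qquad
\|\Delta\|=\sum_i\ell_i|z_i(\Delta)|.
\]
They also define an approximate gradient $g\in\mR^{V\times K}$. We put $g_{uk}=0$ for $k\notin\cC_u$, and otherwise
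\[
g_{uk}=\phi_{uk}'(\bar z_{uk})+\sum_{e\ni u}\pm\phi_{ek}'(\bar z_{ek}),
\]
with signs given by the orientation. Thus $\langle g,\Delta\rangle=\sum_i\phi_i'(\bar z_i)z_i(\Delta)$ for admissible $\Delta$.

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $c_S=\sum_{e\in\partial S}\ell_e$. The levels of the iteration come from the following known result on congestion approximators.

\begin{thm}[\cite{rst14} combined with \cite{peng16}; see also \cite{lrw25}]\label{thm:known}
Consider a connected graph with $\nu$ vertices, $\mu$ edges and positive integer capacities bounded by a polynomial in $\nu$. In time $\mu\log^{O(1)}\nu$, a randomized algorithm constructs a laminar family of vertex sets, with each vertex in $O(\log\nu)$ sets, that has the following property with probability at least $1-\nu^{-c}$. Suppose that a demand vector $d$ has sum zero, and that $|\sum_{u\in S}d_u|$ is at most the capacity of $\partial S$ for each set $S$ in the family. Then $d$ is routed by a flow that uses each edge to at most $\alpha_0$ times its capacity, where $\alpha_0=\log^{O(1)}\nu$ is known in advance.
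\end{thm}

We use it in dual form. We identify a node of a rooted tree with the set $S$ of leaves below it, and write $S\up$ for its parent.

\begin{lem}\label{lem:tree}
In time $\tO(N)$ one can construct a full binary tree with leaf set $V$ and at most $H=O(\log^2N)$ nodes on each root-to-leaf path, such that the following holds with high probability for a known number $1\le\alpha\le\log^{O(1)}N$. Every $f\in\mR^V$ extends from the leaves to all nodes so that
\begin{equation}
\sum_{S\ne V}c_S|f_S-f_{S\up}|\le\alpha\sum_{uv\in E}\ell_{uv}|f_u-f_v|.\label{eq:tree}
\end{equation}
\end{lem}

\begin{proof}
Scale the capacities so that the least is $1$, and round them up to integers. Attach $N$ pendant vertices by edges of capacity $1$, and apply Theorem~\ref{thm:known}. Intersect the resulting sets with $V$, which does not increase their boundary capacities. Add $V$ and the singletons, and discard empty and repeated sets. Group the children of every set by a balanced binary tree. In the resulting tree, each demand $d\in\mR^V$ with $|\sum_{u\in S}d_u|\le c_S$ for all nodes $S$ is routed by a flow of size at most $\alpha\ell_e$ on each edge, where $\alpha=2\alpha_0$. Note that $c_V=0$. By linear programming duality,
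\[
\min\Big\{\sum_Sc_S|y_S|:\sum_Sy_S\one_S=f\Big\}
=\max\Big\{d^Tf:\Big|\sum_{u\in S}d_u\Big|\le c_S\text{ for all }S\Big\}.
\]
Writing $d$ as the divergence of its flow bounds the maximum by the right side of~\eqref{eq:tree}. Take a minimizer $y$ and put $f_S=\sum_{R\supseteq S}y_R$.
\end{proof}

We fix this tree and assume~\eqref{eq:tree} for the rest of the section. The inequality remains true if all capacities are multiplied by one constant.

We would like to move probability from one label to another on a whole node $S$. A label may be forbidden or almost zero on part of $S$. On that part we use a substitute label, which is chosen as follows.

\begin{defn}\label{def:prol}
The \emph{stiffness} of label $k$ at a leaf is $a_{\{u\}}(k)=\ell_{uk}$ if $k\in\cC_u$, and $\infty$ otherwise. At the other nodes it is
\begin{equation}
a_S(k)=\sum_{R:\,R\up=S}\min\{a_R(k),c_R\}.\label{eq:stiff}
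\end{equation}
Put $\hat a_S(k)=a_S(k)+c_S$. Label $k$ is \emph{free} at $S$ if $a_S(k)<c_S$.

If some label is free at $S$, let $\pi_S(k)$ be the largest free label not exceeding $k$, or the smallest free label if all of them exceed $k$. Define the $K\times K$ matrix $\Pi_S$ by $\Pi_S\ue_k=\ue_{\pi_S(k)}$, where $\ue_k$ is the $k$th unit vector. If no label is free at $S$, put $\Pi_S=0$.

The \emph{prolongation} $P_S:\mR^K\to\mR^{V\times K}$ is defined recursively. The array $P_{\{u\}}v$ has $v$ in row $u$ and zeros elsewhere, and
\[
P_S=\sum_{R:\,R\up=S}P_R\Pi_R.
\]
\end{defn}

All stiffnesses are positive. Each $\Pi_S$ maps vectors of sum zero to vectors of sum zero, and the free labels of a leaf belong to its list. Hence $P_S(\ue_k-\ue_{k'})$ is admissible whenever $a_S(k)$ and $a_S(k')$ are finite.

Let $p_S=P_S^Tg\in\mR^K$, and put
\[
\theta=\frac1{24\alpha H},\qquad\gamma=\frac{4H}\theta=96\alpha H^2.
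\]
An exchange $(S,k,k')$ is \emph{profitable} if
\begin{equation}
p_S(k)-p_S(k')<-\theta\,\big(\hat a_S(k)+\hat a_S(k')\big).\label{eq:profit}
\end{equation}
Its direction is
\begin{equation}
\Delta=\frac{P_S(\ue_k-\ue_{k'})}{4H\big(\hat a_S(k)+\hat a_S(k')\big)}.\label{eq:dir}
\end{equation}
This direction is admissible and satisfies $\langle g,\Delta\rangle<-1/\gamma$. It may change very many terms. We shall refresh only one of them, chosen by the next lemma.

\begin{lem}[Sampling]\label{lem:sample}
For the direction~\eqref{eq:dir}, two random walks down the tree produce either one term or nothing, in such a way that each term $i$ is produced with probability at least $\ell_i|z_i(\Delta)|$. In particular, $\|\Delta\|\le1$.
\end{lem}

\begin{proof}
We first treat $P_S\ue_k$. Put $d_S=\delta_S=\ue_k$. For nodes $R\subsetneq S$, put $d_R=\Pi_Rd_{R\up}$ and $\delta_R=d_R-d_{R\up}$. Each $d_R$ is a unit vector or zero. For $u\in S$, row $u$ of $P_S\ue_k$ is $d_{\{u\}}=\sum_{u\in R\subseteq S}\delta_R$, and the other rows are zero. Therefore
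\begin{equation}
|z_{ej}(P_S\ue_k)|\le\#\{R\subseteq S:\ e\in\partial R,\ \delta_R(j)\ne0\}.\label{eq:jumps}
\end{equation}

Start a walk at $S$. From an internal node $R$ with $d_R=\ue_j$, go to the child $R'$ with probability $\min\{a_{R'}(j),c_{R'}\}/a_R(j)$. Stop at a leaf or at a node with $d_R=0$. We claim that
\begin{itemize}
\item[(i)] a node $R$ with $d_R=\ue_j$ is visited with probability at least $a_R(j)/a_S(k)$;
\item[(ii)] a node $R\ne S$ with $\delta_R\ne0$ is visited with probability at least $c_R/a_S(k)$.
\end{itemize}
Statement (i) holds at $S$. If it holds at $R$, with $d_R=\ue_j$, then a child $R'$ is visited with probability at least $\min\{a_{R'}(j),c_{R'}\}/a_S(k)$. If $j$ is free at $R'$, this minimum is $a_{R'}(j)$ and $\delta_{R'}=0$. Otherwise the minimum is $c_{R'}$, which exceeds the stiffness of every label free at $R'$. In both cases (i) and (ii) hold at $R'$. Below a node with $d_R=0$ there is nothing to prove.

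Now form a list. At each visited node $R\ne V$ with $\delta_R\ne0$, draw $e\in\partial R$ with probability $\ell_e/c_R$, and list those pairs $(e,j)$ with $\delta_R(j)\ne0$ that are terms. If the walk ends at a leaf $u$ with $d_{\{u\}}=\ue_j$, also list $(u,j)$. The list has at most $1+2(H-1)+1=2H$ entries. By (i), (ii),~\eqref{eq:jumps} and the fact that $S$ is always visited, the expected number of occurrences of each term $i$ is at least $\ell_i|z_i(P_S\ue_k)|/\hat a_S(k)$.

Form a second list for $k'$. Join the two lists, pad with blanks to length $4H$, and choose an entry uniformly. By the triangle inequality, term $i$ is chosen with probability at least $\ell_i|z_i(\Delta)|$. Summing over $i$ gives $\|\Delta\|\le1$.
\end{proof}

The remaining parameters are
\[
\rho=\frac1{4\kappa\gamma},\qquad\eta=\frac\rho\lambda,\qquad
T=\frac{24N\gamma}\eta=96N\kappa\gamma^2\lambda,
\]
where $\lambda\ge2$ is the least integer with $NT\exp(1-\lambda)\le\frac12$. Thus $\lambda=O(\log(N\kappa))$. We say that the reference values are \emph{accurate at $x$} if
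\[
\ell_i|z_i(x)-\bar z_i|\le\rho\quad\text{for all terms }i.
\]
Accuracy implies $x_{uk}\ge\bar z_{uk}/2>0$ for $k\in\cC_u$. The iteration is Algorithm~\ref{alg:main}. As long as the reference values are accurate, a step multiplies each coordinate by a factor between $1-2\eta$ and $1+2\eta$, and it preserves the sum constraints exactly.

\begin{algorithm}[ht]
\caption{Multilevel iteration for $\Phi$, started at an interior point $x$}\label{alg:main}
\begin{algorithmic}[1]
\State Refresh all terms.
\While{there is a profitable exchange}
\State Let $\Delta$ be its direction~\eqref{eq:dir}, and draw a term by Lemma~\ref{lem:sample}.
\State $x\leftarrow x+\eta\Delta$.
\State \textbf{Fail} if more than $T$ steps were taken, or if the drawn term is $(u,k)$ with $x_{uk}\le0$.
\State Refresh the drawn term, if there is one.
\EndWhile
\State \textbf{Return} $x$ if the reference values are accurate at $x$. Otherwise \textbf{fail}.
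\end{algorithmic}
\end{algorithm}

\subsection{Fixed Point}

We show that a point at which the iteration stops is nearly optimal. The first lemma says that the exchanges represent all admissible directions, with a loss that does not grow with the number of labels.

\begin{lem}[Stable Decomposition]\label{lem:stable}
Put $\|v\|_S=\sum_k\hat a_S(k)|v(k)|$, with $\infty\cdot0=0$. For every admissible $\Delta$ there are vectors $v_S\in\mR^K$ of sum zero such that
\[
\Delta=\sum_SP_Sv_S,\qquad\sum_S\|v_S\|_S\le12\alpha H\|\Delta\|.
\]
\end{lem}

\begin{proof}
Extend each column of $\Delta$ to the tree by~\eqref{eq:tree}. At each node, subtract from the resulting vector in $\mR^K$ the mean of its entries. This linear map has $\ell_1$ operator norm at most $2$, and it does not change the vectors at the leaves. We obtain vectors $\Delta_S$ of sum zero with $\Delta_{\{u\}}=\Delta_u$ and
\[
J:=\sum_u\sum_{k\in\cC_u}\ell_{uk}|\Delta_{uk}|+\sum_{S\ne V}c_S\|\Delta_S-\Delta_{S\up}\|_1\le2\alpha\|\Delta\|.
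\]
Let $\sigma_S=\sum_ka_S(k)|\Delta_S(k)|$. For an internal node,~\eqref{eq:stiff} and the triangle inequality give
\[
\sigma_S\le\sum_{R:\,R\up=S}\big(\sigma_R+c_R\|\Delta_R-\Delta_S\|_1\big).
\]
So $\sigma_S$ is at most the part of $J$ that belongs to the subtree of $S$. Each summand of $J$ belongs to at most $H$ subtrees, and hence $\sum_S\sigma_S\le HJ$.

Define $v_V=\Delta_V$, and for $S\ne V$,
\[
v_S=\Delta_S-\Pi_S\Delta_{S\up}=(\Delta_S-\Pi_S\Delta_S)+\Pi_S(\Delta_S-\Delta_{S\up}).
\]
These vectors have sum zero. By the recursion for $P_S$, the sum $\sum_SP_Sv_S$ telescopes to $\sum_uP_{\{u\}}\Delta_u=\Delta$.

A free label has $\hat a_S(k)<2c_S$, so $\|\Pi_Sv\|_S\le2c_S\|v\|_1$ for all $v$. If $k$ is free, then $\ue_k-\Pi_S\ue_k=0$. If it is not, then $a_S(k)\ge c_S$, and
\[
\|\ue_k-\Pi_S\ue_k\|_S\le a_S(k)+3c_S\le4a_S(k).
\]
It follows that $\|v_S\|_S\le4\sigma_S+2c_S\|\Delta_S-\Delta_{S\up}\|_1$ for $S\ne V$. Also $\|v_V\|_V=\sigma_V$. The total is at most $(4H+2)J\le12\alpha H\|\Delta\|$.
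\end{proof}

We also need two estimates for single terms. Write
\[
B_i(z)=\phi_i(z)-\phi_i(\bar z_i)-\phi_i'(\bar z_i)(z-\bar z_i)\ \ge0.
\]

\begin{lem}\label{lem:local}
Let $r=\ell_i|z-\bar z_i|$.
\begin{itemize}
\item[(a)] If $r\le\frac12$, then $|\phi_i'(z)-\phi_i'(\bar z_i)|\le2\kappa\ell_ir$ and $B_i(z)\le2\kappa r^2$.
\item[(b)] If $i$ is a vertex term and $z>0$, or if $i$ is an edge term with $\phi_i(z)=\frac12\ell_i^2z^2$, then $B_i(z)\ge\frac r2-\frac13$.
\end{itemize}
\end{lem}

\begin{proof}
For edge terms, the first bound in (a) follows from~\eqref{eq:terms}. For a vertex term we have $z\ge\bar z_i/2$, so
\[
|\phi_i'(z)-\phi_i'(\bar z_i)|=\Big(tq_i+\frac1{z\bar z_i}\Big)|z-\bar z_i|\le2\ell_i^2|z-\bar z_i|.
\]
The bound on $B_i$ follows by integration.

For (b), we use $\frac12s^2\ge\frac12|s|-\frac18$, which settles the edge terms. We also have
\[
s-\ln(1+s)\ge\tfrac12|s|-\tfrac15\qquad(s>-1).
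\]
Indeed, for $s\le0$ the left side is at least $s^2/2$, and for $s\ge0$ the minimum of $s/2-\ln(1+s)$ is $\frac12-\ln2>-\frac15$. For a vertex term, $B_i(z)=\frac12s_1^2+s_2-\ln(1+s_2)$, where $s_1=\sqrt{tq_i}(z-\bar z_i)$ and $s_2=(z-\bar z_i)/\bar z_i$. Since $r=|s_1|+|s_2|$ and $\frac18+\frac15<\frac13$, the claim follows.
\end{proof}

\begin{lem}[Fixed Point]\label{lem:fixed}
If Algorithm~\ref{alg:main} returns $x$, then $x$ is interior, and for every interior $x'$,
\begin{equation}
\Phi(x)\le\Phi(x')+N+\frac12\sum_{(e,k)}\ell_e|z_{ek}(x'-x)|.\label{eq:fixed}
\end{equation}
If $\phi_{ek}(z)=\frac12\ell_e^2z^2$ for all edge terms, the last sum can be omitted.
\end{lem}

\begin{proof}
All steps are admissible and the final reference values are accurate, so $x$ is interior. Put $\Delta=x'-x$. A vector $v$ of sum zero is a nonnegative combination of vectors $\ue_k-\ue_{k'}$ with $v(k)>0>v(k')$. No exchange is profitable, so $p_S^Tv\ge-\theta\|v\|_S$ for all $S$. Lemma~\ref{lem:stable} now gives
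\[
\langle g,\Delta\rangle=\sum_Sp_S^Tv_S\ge-\tfrac12\|\Delta\|.
\]
By the definition of $B_i$,
\[
\Phi(x')-\Phi(x)=\langle g,\Delta\rangle+\sum_i\big[B_i(z_i(x'))-B_i(z_i(x))\big].
\]
By Lemma~\ref{lem:local}(a), $B_i(z_i(x))\le2\kappa\rho^2\le\frac18$, so every bracket is at least $-1$. For a term covered by Lemma~\ref{lem:local}(b), the bracket is at least
\[
\tfrac12\big(\ell_i|z_i(\Delta)|-\rho\big)-\tfrac13-\tfrac18\ \ge\ \tfrac12\ell_i|z_i(\Delta)|-1.
\]
Adding these bounds proves both statements.
\end{proof}

\subsection{Convergence Analysis}

As in~\cite{xich14}, monotonicity follows from an auxiliary function. Here the function is piecewise linear, and it is valid where the reference values are accurate.

\begin{lem}[Auxiliary Function]\label{lem:aux}
If $y-x$ is admissible and the reference values are accurate at both $x$ and $y$, then
\[
\Phi(y)\le G(y,x):=\Phi(x)+\langle g,y-x\rangle+\frac1{2\gamma}\|y-x\|.
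\]
\end{lem}

\begin{proof}
The reference values are accurate on the whole segment from $x$ to $y$. On that segment, Lemma~\ref{lem:local}(a) gives $|\phi_i'(z_i)-\phi_i'(\bar z_i)|\le2\kappa\rho\ell_i=\ell_i/(2\gamma)$. Integrate along the segment and sum over $i$.
\end{proof}

Next we bound the cost of a step. One refresh can change the substitutes of many labels, and one step can change $x$ at many vertices. Because the maps $\pi_S$ preserve order, these changes can be described by a few intervals of labels.

\begin{lem}[Cost of a Step]\label{lem:cost}
Algorithm~\ref{alg:main} can be implemented in $O(H^2\log N)$ operations per step, and $O(NH^2\log N)$ operations at the beginning and at the end.
\end{lem}

\begin{proof}
We store $x$ implicitly by vectors $y_S\in\mR^K$, one for each node. They determine vectors $Y_S$, which are not stored, by
\begin{equation}
Y_V=y_V,\qquad Y_S=y_S+\Pi_SY_{S\up},\qquad x_u=Y_{\{u\}}.\label{eq:down}
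\end{equation}
Equivalently, $x=\sum_SP_Sy_S$. The vectors $p_S$ are stored, and they satisfy
\begin{equation}
p_{\{u\}}=g_u,\qquad p_S=\sum_{R:\,R\up=S}\Pi_R^Tp_R.\label{eq:upward}
\end{equation}
At each node, the free labels are kept in a balanced search tree. The arrays $y_S$, $a_S$, $p_S$ and $\theta\hat a_S\pm p_S$ are kept in segment trees over $\cC$, whose nodes are allocated when first used. A constant array is then created in constant time. Reading or setting an entry, adding a constant on an interval, summing $y_S$ over an interval, and locating a minimum each take $O(\log N)$ time.

The map $\pi_S$ is nondecreasing. Hence, for an interval $I\subseteq\cC$,
\begin{equation}
\Pi_S^T\one_I=\one_{I'}\quad\text{for an interval }I',\text{ possibly empty}.\label{eq:interval}
\end{equation}
The interval $I'$ is found by a constant number of searches among the free labels. We now describe the operations.

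\emph{Finding and making a step.} There is a profitable exchange at $S$ exactly when
\[
\min_k\big(\theta\hat a_S(k)+p_S(k)\big)+\min_k\big(\theta\hat a_S(k)-p_S(k)\big)<0.
\]
We keep these numbers in a heap over the nodes, and update the key of a node whenever its arrays change. The step itself adds a multiple of $\ue_k-\ue_{k'}$ to $y_S$.

\emph{Sampling.} Each edge lies in at most $2H$ of the sets $\partial S$. We list these sets once, with the partial sums of their capacities. The walks of Lemma~\ref{lem:sample} then take $O(H\log N)$ time.

\emph{Reading.} By~\eqref{eq:down} and~\eqref{eq:interval}, $\one_I^TY_S=\one_I^Ty_S+\one_{I'}^TY_{S\up}$. So any interval sum of any $Y_S$ is computed in $O(H\log N)$ time. This includes every coordinate of $x$.

\emph{Changing the gradient.} By~\eqref{eq:upward} and~\eqref{eq:interval}, adding $s\one_I$ to $p_S$ adds $s\one_{I'}$ to $p_{S\up}$. Such a change is carried to the root in $O(H\log N)$ time. A refresh changes at most two entries of $g$, and each is a change of this kind at a leaf.

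\emph{Changing a stiffness.} Refreshing $(u,k)$ also changes $a_{\{u\}}(k)$. By~\eqref{eq:stiff}, this affects only label $k$, and only the at most $H$ nodes that contain $u$. At each of them, $k$ may enter or leave the set of free labels. In that case $\Pi_S$ changes to
\[
\Pi_S+\xi\one_I^T,
\]
where $I$ is an interval and $\xi$ has at most two nonzero entries. Indeed, if $k$ enters an empty set, then $\xi=\ue_k$ and $I=\cC$. If $k$ enters a nonempty set, then $I$ is the new preimage $\pi_S^{-1}(k)$. All labels in $I$ previously had one image $j$, and no other image changes, so $\xi=\ue_k-\ue_j$. Removing $k$ reverses one of these changes.

To keep all the vectors $Y_R$ unchanged, we read $\one_I^TY_{S\up}$ and subtract $(\one_I^TY_{S\up})\xi$ from $y_S$. To restore~\eqref{eq:upward}, we add $(\xi^Tp_S)\one_I$ to $p_{S\up}$ and carry this change to the root. Relations~\eqref{eq:down}--\eqref{eq:interval} make sense for any choice of the sets of free labels, so the affected nodes can be processed one at a time. The total time is $O(H^2\log N)$.

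\emph{Beginning and end.} Start with $g=0$, all $y_S=0$, and all leaf stiffnesses infinite. A node $S$ with children $R,R'$ has $c_S\le c_R+c_{R'}$. By induction, no label is free anywhere, and all arrays are constant. Enter the at most $N$ finite leaf stiffnesses and the entries of $g$ by the operations above. Then set $y_{\{u\}}=x_u$ for all $u$. At the end, read all coordinates $x_{uk}$ with $k\in\cC_u$ and test accuracy.
\end{proof}

\begin{thm}[Monotone Convergence]\label{thm:conv}
Algorithm~\ref{alg:main} always stops within $\tO(N)\,\kappa\log(N\kappa)$ operations. Suppose that its starting point satisfies
\begin{equation}
\Phi(x)-\inf\Phi\le12N.\label{eq:warm}
\end{equation}
Then, with probability at least $\frac12$, every step decreases $\Phi$ by at least $\eta/(2\gamma)$ and the algorithm does not fail.
\end{thm}

\begin{proof}
The time bound follows from Lemma~\ref{lem:cost} and the value of $T$.

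Let $\Delta^j$ be the direction of step $j$, and let $r_i^j=\ell_i|z_i(\Delta^j)|$, with the weight in force at that step. By Lemma~\ref{lem:sample}, $r_i^j\le1$. The \emph{drift} of term $i$ is the sum of $r_i^j$ over the steps taken since its last refresh. The weight $\ell_i$ is constant between refreshes of $i$, so $\ell_i|z_i(x)-\bar z_i|$ is at most $\eta$ times the drift.

Call the state between two steps \emph{good} if all drifts are at most $\lambda-1$. The initial state is good. In a step from a good state, the reference values are accurate at both $x$ and $x+\eta\Delta$, because $\eta\lambda=\rho$. So the new point is interior, and Lemma~\ref{lem:aux} gives
\[
\Phi(x+\eta\Delta)\le\Phi(x)-\frac\eta\gamma+\frac\eta{2\gamma}=\Phi(x)-\frac\eta{2\gamma}.
\]
By~\eqref{eq:warm}, at most $12N\cdot2\gamma/\eta=T$ steps are taken until the algorithm either stops or first reaches a state that is not good. If all states are good, it does not fail.

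It remains to bound the probability of reaching a state that is not good. Stop the process when that happens. Fix a term $i$ and a step number $s\le T$. Put $M_{s-1}=1$, and for $j\ge s$ put
\[
M_j=\exp(r_i^s+\dots+r_i^j)\cdot\one\{i\text{ is not refreshed in steps }s,\dots,j\}.
\]
We keep $M_j$ constant once the process has stopped. The number $r_i^j$ is determined by the past, and given the past, $i$ is refreshed in step $j$ with probability at least $r_i^j$. Since $(1-r)\exp(r)\le1$, the sequence $M_j$ is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $\exp(\lambda-1)$ with probability at most $\exp(1-\lambda)$. If some drift exceeds $\lambda-1$, then this event occurs for some pair $(i,s)$. The total probability is at most $NT\exp(1-\lambda)\le\frac12$.
\end{proof}

\section{Applications}\label{sec:app}

We apply the iteration to the two labeling problems. Both proofs use the barrier
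\[
\beta(x)=-\sum_u\sum_{k\in\cC_u}\ln x_{uk}.
\]
It is minimized on $\cX$ by the point $x^0$ that is uniform on every list. If $x$ is interior and $x^*$ minimizes a convex function $F$ on $\cX$, then $x'=(x+x^*)/2$ is interior, and
\begin{equation}
F(x)-F(x')\ge\tfrac12\big(F(x)-F(x^*)\big),\qquad\beta(x')\le\beta(x)+N.\label{eq:mid}
\end{equation}

In each application we run Algorithm~\ref{alg:main} in phases, and double $t$ after each phase. The capacities change by a common factor, so one tree serves all phases. A failed call is repeated from the same starting point. Suppose that at most $L$ phases are needed and that each starts from a point satisfying~\eqref{eq:warm}. By Theorem~\ref{thm:conv} and the Chernoff bound, $O(L+\log N)$ calls suffice with high probability. We stop after that many calls in any case.

\subsection{Quadratic Labeling}\label{sec:quad}

Let $F_2^*$ be the optimal value of~\eqref{eq:quad}, and let $\Gamma$ be a known upper bound on $F_2(x^0)-F_2^*$. One may take $\Gamma=F_2(x^0)-\sum_u\min_{k\in\cC_u}b_{uk}$.

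\begin{thm}\label{thm:quad}
Suppose that $\max_ew_e/\min_ew_e\le N^{O(1)}$. Let the number of labels, the lists, $q\ge0$ and $b$ be arbitrary, and let $0<\eps\le\Gamma/2$. In time
\[
\tO(N)\,\log(\Gamma/\eps),
\]
a randomized algorithm finds, with high probability, a point $x\in\cX$ with $F_2(x)\le F_2^*+\eps$.
\end{thm}

\begin{proof}
The function $\Phi_t=tF_2+\beta$ has the form~\eqref{eq:Phi}, with $\ell_e=\sqrt{tw_e}$, $\phi_{ek}(z)=\frac12\ell_e^2z^2$ and $\kappa=1$. Start at $x^0$ with $t=N/\Gamma$. Since $x^0$ minimizes $\beta$, we have $\Phi_t(x^0)-\inf\Phi_t\le N$.

Let $x$ be returned by the phase with parameter $t$. By Lemma~\ref{lem:fixed}, $\Phi_t(x)\le\Phi_t(x')+N$ for every interior $x'$. Taking $x'$ as in~\eqref{eq:mid} gives
\[
F_2(x)-F_2^*\le4N/t.
\]
Consequently, for every interior $x'$,
\[
\Phi_{2t}(x)-\Phi_{2t}(x')=\Phi_t(x)-\Phi_t(x')+t\big(F_2(x)-F_2(x')\big)\le5N.
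\]
So~\eqref{eq:warm} holds for the next phase. We stop after the first phase with $4N/t\le\eps$. There are $O(\log(\Gamma/\eps))$ phases, and each call costs $\tO(N)$.
\end{proof}

The color image labeling model of~\cite{xich14} is~\eqref{eq:quad} on a pixel graph of bounded degree. For $n$ pixels and polynomially related weights, the cost is $\tO(nK)$ per bit of accuracy. If every pixel has boundedly many candidate labels, the cost is $\tO(n)$ per bit, however many labels there are in total.

A bound of this form for general convex constraints at the vertices would have much stronger consequences. Let $A\in\mR^{n\times K}$ have rows $A_u$ of Euclidean norm at most $1$, and suppose that $Ay=d$ has a solution $y$ in the simplex. Take a star with center $0$, leaves $1,\dots,n$, unit weights, full lists and $q=b=0$. At leaf $u$, add the single equation $A_ux_u=d_u$. Then $N=O(nK)$, the optimal value is $0$, and every feasible point satisfies
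\[
\|Ax_0-d\|_2^2=\sum_u\big(A_u(x_0-x_u)\big)^2\le2F_2(x).
\]
Extending Theorem~\ref{thm:quad} to such constraints would therefore solve arbitrary dense feasibility problems over the simplex, to high accuracy, in time nearly linear in their size.

\subsection{Potts Labeling and Multiway Cut}

Solving~\eqref{eq:potts} exactly is as hard as general linear programming, already for three labels~\cite{prwe17}. The iteration gives an approximation scheme. Let $F_1^*$ be the optimal value.

\begin{thm}\label{thm:potts}
Suppose that $w_e\ge1$ and $b_{uk}\ge0$ are integers bounded by $N^{O(1)}$, and let $0<\eps\le1$. In time
\[
N\eps^{-2}\log^{O(1)}(N/\eps),
\]
a randomized algorithm finds, with high probability, a point $x\in\cX$ with $F_1(x)\le(1+\eps)F_1^*$.
\end{thm}

\begin{proof}
If some label is in every list and has cost zero everywhere, assign it to all vertices. Otherwise, every label $k$ has a vertex where it is forbidden or costs at least $1$. Follow a path from a fixed vertex $u_0$ to that vertex. This shows that the terms of $F_1(x)$ with label $k$ sum to at least $x_{u_0k}$. Summing over $k$ gives $F_1^*\ge1$.

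Put $\tau=\eps/16$. Define $\Phi_t$ by~\eqref{eq:Phi} and~\eqref{eq:terms}, with $q=0$ and
\[
\phi_{ek}(z)=\sqrt{1+(tw_ez)^2},\qquad\ell_e=\tau tw_e,\qquad\kappa=\tau^{-2}.
\]
Then $0\le\phi_{ek}''\le(tw_e)^2=\kappa\ell_e^2$. The function $\Psi_t=tF_1+\beta$ satisfies $\Psi_t\le\Phi_t\le\Psi_t+N$. Start at $x^0$ with $t=N/F_1(x^0)$, so that $\Phi_t(x^0)-\inf\Phi_t\le2N$.

Let $x$ be returned by the phase with parameter $t$. By~\eqref{eq:fixed} and $b\ge0$, for every interior $x'$,
\begin{equation}
\Psi_t(x)-\Psi_t(x')\le2N+\frac{\tau t}2\big(F_1(x)+F_1(x')\big).\label{eq:psi}
\end{equation}
Take $x'$ as in~\eqref{eq:mid}. Then $F_1(x')\le F_1(x)$, and we obtain
\begin{equation}
t\big(F_1(x)-F_1^*\big)\le6N+2\tau tF_1(x).\label{eq:gap}
\end{equation}
If $\tau tF_1(x)\ge N$, we stop. In this case~\eqref{eq:gap} gives $F_1(x)-F_1^*\le8\tau F_1(x)$, and therefore
\[
F_1(x)\le F_1^*/(1-\eps/2)\le(1+\eps)F_1^*.
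\]
If $\tau tF_1(x)<N$, then~\eqref{eq:gap} gives $t(F_1(x)-F_1^*)\le8N$. Adding $t(F_1(x)-F_1(x'))$ to~\eqref{eq:psi}, we find, for every interior $x'$,
\[
\Psi_{2t}(x)-\Psi_{2t}(x')\le2N+\tau tF_1(x)+\Big(1-\frac\tau2\Big)t\big(F_1(x)-F_1(x')\big)\le11N.
\]
Hence $\Phi_{2t}(x)-\inf\Phi_{2t}\le12N$, which is~\eqref{eq:warm} for the next phase.

Since $F_1\ge1$ on $\cX$, we stop at the latest when $t\ge N/\tau$. Since $F_1(x^0)\le N^{O(1)}$, there are $O(\log(N/\eps))$ phases. By Theorem~\ref{thm:conv}, each call costs $\tO(N)\eps^{-2}\log(N/\eps)$.
\end{proof}

The multiway cut problem asks for a set of edges of least weight whose removal separates $K\ge2$ given terminals from one another.

\begin{cor}
For polynomially bounded integer weights and fixed $\eps>0$, multiway cut has a randomized $(1.2965+\eps)$-approximation algorithm that runs in time $\tO(mK)$ and succeeds with high probability.
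\end{cor}

\begin{proof}
Give the $k$th terminal the list $\{k\}$, give all other vertices full lists, and put $b=0$. Then $F_1/2$ is the objective of the relaxation in~\cite{ckr00}, and its minimum is at most the weight of an optimal cut. Sharma and Vondr\'ak~\cite{shvo14} round any $x\in\cX$ to a multiway cut of expected weight at most $1.2965\,F_1(x)/2$. Their rounding draws $O(K)$ random clocks or thresholds and an order of the labels, and then scans $x$ once. Apply it to the point given by Theorem~\ref{thm:potts}, with accuracy a small constant multiple of $\eps$. By Markov's inequality, the best of $O(\eps^{-1}\log N)$ independent roundings has the stated ratio with high probability.
\end{proof}

Later rounding schemes for the same relaxation, such as those in~\cite{bhpz26}, can be applied to the same point.

\section{Summary}\label{sec:sum}

We have shown that the quadratic labeling problem can be solved at the cost of polylogarithmically many evaluations of its objective per bit of accuracy, for any number of labels and any lists. The iteration exchanges two labels on a node of a fixed hierarchy, and substitutes other labels where these two are too stiff. The substitutions give a stable decomposition of all feasible directions. Because they preserve the order of the labels, each step takes polylogarithmic time. The same iteration approximates the Potts and multiway cut relaxations in nearly linear time.

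The results are theoretical. They are stated in exact arithmetic, the logarithmic factors are large, and we have run no experiments. Unlike the iteration of Xiao and Chen, ours is sequential. Whether the same total work can be achieved in polylogarithmic parallel time is left open.

\end{document}
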